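# Universal Edge Weights for Controllability of Diffusive Networks: A Sharp Threshold of $p+r-1$ Disjoint Input Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns diffusive networks of identical linear subsystems with $p$ inputs and $r$ outputs, in which the edges carry constant real $p\times r$ weights and at least one subsystem is undriven. For each minimal (controllable and observable) subsystem, almost all weights are known to make an input-reachable network controllable. We ask when one choice of weights works for *all* minimal subsystems. Such weights exist if and only if every undriven vertex is reached from the driven ones by $p+r-1$ paths that share only that vertex, and almost all weights then work. Below this threshold, any $h$ choices of weights fail together, even to give stabilizability, for one minimal subsystem of order at most $4h-1$. The threshold is $p$ for subsystems with symmetric transfer matrices. For subsystems with $q$ delays, with controllability and observability taken over the ring of delay operators and weights allowed to depend on the subsystem, it is $\min\{q+1,\,p+r-1\}$.

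## I. INTRODUCTION

Diffusive coupling is a standard model for mechanical, electrical and multi-agent networks [2]. When neighbors interact through several channels, such as a spring and a damper, an edge carries a vector or a matrix of weights [3]. The links of such a network may have to be fixed before the subsystem dynamics are known. It is then desirable that controllability be a property of the links alone.

For single-input-single-output (SISO) subsystems this is the case. A network of identical minimal SISO subsystems is controllable exactly when its interconnection matrix and input pattern form a controllable pair [4], [5], and a structural version is given in [6]. For multi-input-multi-output subsystems, the known criteria involve the weights and the subsystem jointly [7]–[9].

Zhang, Xia, Gao and Zhang [1] showed that free vector or matrix weights restore a purely topological condition. Given a minimal subsystem, almost all weights make an undirected network controllable if and only if every vertex is input-reachable. For vector weights they also allowed directed edges, and [10] treats directed networks with separately weighted channels. Other work on matrix-weighted networks addresses bounds on the controllable subspace [11], strong structural controllability [12] and channel failures [13].

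However, the subsystem is fixed first in all of these results, and the exceptional weights in [1] depend on it. To our knowledge, it has not been determined whether this dependence can be removed, as it can for scalar weights.

This paper determines exactly when it can. There are three contributions. First, we prove a lower bound valid for every choice of weights: independence of the subsystem requires $p+r-1$ disjoint paths from the driven vertices to each undriven one. Subsystems of order three already force this bound, and order two is enough for vector weights. Neither order can be lowered in general. Second, we show that the bound is attained on every graph that satisfies it, with a controllability margin independent of the subsystem order. We also find the threshold for reciprocal subsystems. Third, we give the exact condition under which the theorems of [1] extend to systems over a ring of delay operators. One delay and two channels already make input-reachability insufficient.

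Several classical ideas are used. The representation of a system by a curve in a Grassmannian is due to Martin and Hermann [14]. Lemma 2 adapts the dimension argument behind Hopf's bound for complex bilinear maps without zero divisors [15]. The closest antecedent of our delay result is the theorem of Lee and Olbrot [16] that an unstructured pair over a polynomial ring is generically reachable when it has more inputs than the ring has variables. Generic Laplacian weights were used to detect vertex connectivity in [17]. The main additional step here is Lemma 4, which takes account of the graph, the symmetry of the weights and the zero row sums, for frequency responses of every rank.

Section II formulates the problem. Section III states the main results, which are proved in Section IV. Section V treats delays, and Section VI concludes.

*Notations:* The transpose ${}^{\intercal}$ involves no conjugation. Norms are Euclidean or spectral, $\sigma(A)$ is the spectrum of $A$, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. Dimensions of algebraic sets are complex dimensions. "Almost all" means all outside a proper algebraic subset.

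## II. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph without self-loops on $\mathcal V=\{1,\dots,N\}$. Each edge is directed or undirected, and an undirected edge counts as an edge from each of its ends to the other. There is at most one edge from $j$ to $i$. The $i$th subsystem obeys

$$
\dot x_i=Ax_i+Bv_i,\qquad v_i=\delta_iu_i+\sum_{j\ne i}W_{ij}C(x_j-x_i), \tag{1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$, $C\in\mathbb R^{r\times n}$ and $\delta_i\in\{0,1\}$. Each edge $e$ has a weight $W_e\in\mathbb R^{p\times r}$. We put $W_{ij}=W_e$ if $e$ is an edge from $j$ to $i$, and $W_{ij}=0$ if there is no such edge. Vector weights are the case $p=1$.

A family $W=(W_e)_{e\in\mathcal E}$ is called an *assignment*. The space of complex assignments is denoted by $\mathbb W$. Let $L$ have the blocks $L_{ij}=-W_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\neq i}W_{ij}$, and let $\Delta=\mathbf{diag}\{\delta_i\}$. The lumped system is

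$$
A_{\rm sys}=I_N\otimes A-(I_N\otimes B)L(I_N\otimes C),\qquad B_{\rm sys}=\Delta\otimes B. \tag{2}
$$

Vertices in $\mathcal I_u=\{i:\delta_i=1\}$ are *leaders*, and the others are *followers*. Throughout, we assume that there is at least one follower. A subsystem is *minimal* if $(A,B)$ is controllable and $(A,C)$ is observable. Subsystems and assignments are real unless stated otherwise.

**Definition 1.** An assignment *serves* a subsystem if the pair (2) is controllable. It is *universal* if it serves every minimal subsystem with $p$ inputs and $r$ outputs, of every order.

**Problem 1.** Given $p$ and $r$, characterize the pairs $(\mathcal G,\mathcal I_u)$ that admit a universal assignment.

## III. MAIN RESULTS

We first answer Problem 1 and describe the failure below the threshold. We then turn to reciprocal subsystems.

**Definition 2.** For $S\subseteq\mathcal V$, let $\partial S$ be the set of vertices outside $S$ that have an edge into $S$. The *input connectivity* is

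$$
\kappa=\min\{|\partial S| : \emptyset\ne S\subseteq\mathcal V\setminus\mathcal I_u\}.
$$

By Menger's theorem, $\kappa\ge m$ if and only if each follower is the end of $m$ paths that start at leaders and pairwise share only that follower. Thus $\kappa$ can be computed by maximum flows. The global input-reachability of [1] is the condition $\kappa\ge1$.

Write $\varrho(A,B)=\min_{\lambda\in\mathbb C}\sigma_{\min}[\lambda I-A,\;B]$ for the distance to uncontrollability [18].

**Theorem 1.** *A universal assignment exists if and only if*

$$
\kappa\ge p+r-1. \tag{3}
$$

*If (3) holds, almost all assignments are universal. Moreover, almost every assignment then has a constant $\gamma>0$ such that*

$$
\varrho(A_{\rm sys},B_{\rm sys})\ge\gamma\,\varrho(A,B)\,\varrho(A^{\intercal},C^{\intercal}) \tag{4}
$$

*for all subsystems, of all orders, with $\|B\|\le1$ and $\|C\|\le 1$.*

Necessity holds in a stronger form. Put $n_h=2h$ if $\min\{p,r\}=1$, and $n_h=4h-1$ otherwise.

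**Theorem 2.** *Suppose that $\kappa\le p+r-2$. Let $W^{(1)},\dots,W^{(h)}$ be any assignments, and let $\lambda_1,\dots,\lambda_h$ be distinct numbers with positive imaginary parts. Then there is a minimal subsystem of order $n_h$ such that, for each $\ell$, the number $\lambda_\ell$ is an uncontrollable mode of the network with weights $W^{(\ell)}$.*

The $\lambda_\ell$ may have positive real parts. Hence asking only for stabilizability does not lower the threshold.

**Example 1.** Consider a chain of unit masses joined by springs $k_e>0$ and dampers $\mu_e>0$, as in [1], and let every mass feel the same ground friction $f$. The subsystem is $\ddot x_i+f\dot x_i=v_i$ with outputs $x_i$ and $\dot x_i$. It is minimal for all $f$, and $p+r-1=2$.

If only the first mass is driven, then $\kappa=1$. Take any edge $e=\{i,i+1\}$ and let $f=k_e/\mu_e$. The quantity

$$
\eta=\sum_{j>i}\dot x_j+\mu_e(x_{i+1}-x_i)
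$$

satisfies $\dot\eta=-f\eta$ for every input. Thus every design fails for some friction. By Theorem 2, a network with one driven mass fails for some minimal second-order subsystem however many links are added. If both ends of the chain are driven and $N\geq3$, then $\kappa=2$, and almost every design serves all minimal subsystems with one input and two outputs. $\square$

Two corollaries follow.

**Corollary 1.** *A universal assignment requires at least $p+r-1$ leaders, and every vertex with fewer than $p+r-1$ in-neighbors must be a leader. On an undirected $(p+r-1)$-connected graph, any $p+r-1$ leaders suffice.*

**Corollary 2.** *Let $\kappa\ge1$. Let $H(n)$ be the least size of a set of assignments such that each minimal subsystem of order at most $n$ is served by one of them. Then $H(n)=1$ if (3) holds. Otherwise,*

$$
n/4<H(n)\le n(p+r)+1.
$$

For $h=1$, Theorem 2 uses order two or three. The next proposition, proved in the appendix, shows that smaller orders do not force the threshold.

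**Proposition 1.**

1. *For all $p$ and $r$, some undirected complete graph with one leader has an assignment that serves every minimal subsystem of order one.*
2. *If $p$ and $r$ are even, some undirected star with $\kappa=p+r-2$ has an assignment that serves every minimal subsystem of order at most two.*

Many mechanical and electrical subsystems are *reciprocal*, meaning that $p=r$ and $G(s)=C(sI-A)^{-1}B$ is symmetric. This prior knowledge lowers the threshold from $2p-1$ to $p$.

**Theorem 3.** *Let $p=r$. Some assignment serves every minimal reciprocal subsystem if and only if $\kappa\ge p$. In that case almost all assignments do.*

**Remark 1.** For $p=r$, Theorems 1–3 remain true when all weights are required to be symmetric matrices (see Remark 3). Since almost all symmetric assignments work above the threshold, the weights can be taken positive definite.

## IV. ANALYSIS

We use two standard facts about complex algebraic sets [19, Ch. 1].

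- **(F1)** A projective variety of dimension $m$ meets the intersection of any $m$ or fewer hyperplanes.
- **(F2)** The image $f(X)$ of a constructible set $X$ under a morphism is constructible. If all nonempty fibers in $X$ have dimension at most $m$ (resp. at least $m$), then $\dim X-\dim f(X)$ is at most $m$ (resp. at least $m$).

A constructible subset of $\mathbb W$ of positive codimension lies in the zero set of a nonzero polynomial. Hence almost all real assignments avoid it.

### A. Reduction to a subspace

For a minimal subsystem, possibly complex, and $\lambda\in\mathbb C$, define

$$
R(\lambda)=\{(B^{\intercal}\xi,\,y):(\lambda I-A^{\intercal})\xi+C^{\intercal}y=0\}\subseteq\mathbb C^p\oplus\mathbb C^r. \tag{5}
$$

By observability, the solutions $(\xi,y)$ form a space of dimension $r$. By controllability, the map $(\xi,y)\mapsto(B^{\intercal}\xi,y)$ is injective on that space. So $R(\lambda)$ belongs to the Grassmannian $\mathrm{Gr}$ of $r$-dimensional subspaces of $\mathbb C^p\oplus\mathbb C^r$, and it depends continuously on $\lambda$. For $\lambda\notin\sigma(A)$,

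$$
R(\lambda)=\{(-G(\lambda)^{\intercal}y,\,y):y\in\mathbb C^r\}. \tag{6}
$$

For $R\in\mathrm{Gr}$, let $\mathcal B(R)$ be the set of $W\in\mathbb W$ for which some nonzero $z=(z_1,\dots,z_N)\in(\mathbb C^p)^N$ satisfies

$$
z_i=0\ \ (i\in\mathcal I_u),\qquad (z_j,y_j)\in R\ \ (j\in\mathcal V),\qquad\text{where } y=L^{\intercal}z. \tag{7}
$$

**Lemma 1.** *For a minimal subsystem, $\lambda$ is an uncontrollable mode of (2) if and only if $W\in\mathcal B(R(\lambda))$.*

*Proof:* For $\xi\in(\mathbb C^n)^N$, put $z_j=B^{\intercal}\xi_j$ and $y=L^{\intercal}z$. The PBH equation $[\lambda I-A_{\rm sys},\,B_{\rm sys}]^{\intercal}\xi=0$ says that $z_i=0$ on $\mathcal I_u$ and

$$
(\lambda I-A^{\intercal})\xi_j+C^{\intercal}y_j=0\qquad(j\in\mathcal V).
$$

A nonzero solution $\xi$ therefore gives (7). Here $z\neq0$, because $z=0$ would give $y=0$ and then $\xi=0$ by controllability. Conversely, a nonzero solution of (7) gives, through (5), a nonzero solution $\xi$. $\square$

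### B. The lower bound

**Lemma 2.** *Suppose that $\kappa\le p+r-2$. For every assignment there are $\alpha\in\mathbb C$, nonzero $a\in\mathbb C^p$, nonzero $c\in\mathbb C^r$, and a nonzero $\zeta\in\mathbb C^N$ vanishing on $\mathcal I_u$, such that*

$$
\alpha\zeta_j+\sum_i\zeta_i\,a^{\intercal}L_{ij}c=0\qquad(j\in\mathcal V). \tag{8}
$$

*If $p=r$ and $\kappa\le p-1$, one can take $c=a$.*

*Proof:* Choose a nonempty set $S$ of followers with $|\partial S|=\kappa$, and seek $\zeta$ supported in $S$. Equation (8) is then trivial for $j\notin S\cup\partial S$, so $|S|+\kappa$ equations remain.

The $p\times r$ matrices of rank at most one form an affine cone of dimension $p+r-1$. Hence

$$
X=\{[\alpha:Z]:\operatorname{rank}Z\le1\}\subseteq\mathbb P(\mathbb C\oplus\mathbb C^{p\times r})
$$

is a projective variety of dimension $p+r-1\ge\kappa+1$. For $Z=ac^{\intercal}$ we have $a^{\intercal}L_{ij}c=\operatorname{tr}(Z^{\intercal}L_{ij})$. Each equation in (8) is thus bilinear in $(\alpha,Z)$ and $\zeta$. It defines a hyperplane section of the Segre embedding of $X\times\mathbb P^{|S|-1}$, whose dimension is at least $|S|+\kappa$.

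By (F1) the equations have a common solution. In it $Z\ne0$, since otherwise (8) would give $\alpha\zeta=0$ with $\alpha\neq0$ and $\zeta\neq0$.

For the last claim, use the matrices $Z=aa^{\intercal}$, which form a closed cone of dimension $p\ge\kappa+1$. $\square$

This solution is complex in general. The next lemma lets us realize it by a real subsystem.

**Lemma 3.** *Let $a(s)\in\mathbb R[s]^p$, $c(s)\in\mathbb R[s]^r$ and $d(s)\in\mathbb R[s]$ be nonzero, with $n=\deg d>\deg a+\deg c$. Suppose that $a(\omega)\ne0$ and $c(\omega)\ne0$ at each root $\omega$ of $d$. Then there is a minimal subsystem of order $n$, with transfer matrix $ca^{\intercal}/d$, such that for all $\lambda,\phi\in\mathbb C$ and $y\in\mathbb C^r$,*

$$
d(\lambda)\phi+c(\lambda)^{\intercal}y=0\quad\Longrightarrow\quad(\phi\,a(\lambda),\,y)\in R(\lambda). \tag{9}
$$

*Proof:* Let $\operatorname{res}$ denote the coefficient of $s^{-1}$ in the expansion of a rational function at infinity. Identify $n$-vectors with polynomials $f$ of degree less than $n$, and define real matrices by

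$$
A^{\intercal}f=sf\bmod d,\qquad C^{\intercal}y=c(s)^{\intercal}y,\qquad B^{\intercal}f=\operatorname{res}(af/d).
$$

The eigenvectors of $A^{\intercal}$ are the multiples of $d/(s-\omega)$ with $d(\omega)=0$. The matrix $B^{\intercal}$ maps this polynomial to $a(\omega)\ne0$, so $(A,B)$ is controllable. The range of $\omega I-A^{\intercal}$ is the hyperplane of polynomials vanishing at $\omega$. Since $c(\omega)\ne0$, the range of $C^{\intercal}$ is not contained in it, so $(A,C)$ is observable.

Under the hypothesis of (9), $f=(\phi d+c^{\intercal}y)/(s-\lambda)$ is a polynomial of degree less than $n$. It satisfies $(\lambda I-A^{\intercal})f+C^{\intercal}y=0$ and

$$
B^{\intercal}f=\phi\operatorname{res}\frac{a}{s-\lambda}+\operatorname{res}\frac{a\,c^{\intercal}y}{(s-\lambda)d}=\phi\,a(\lambda),
$$

because the last fraction is $O(s^{-2})$. This proves (9). Comparison with (6) gives the transfer matrix. $\square$

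***Proof of Theorem 2 and of necessity in Theorem 1:*** Apply Lemma 2 to each $W^{(\ell)}$, obtaining $\alpha_\ell,a_\ell,c_\ell,\zeta^{(\ell)}$. Interpolation at the $2h$ points $\lambda_\ell,\bar\lambda_\ell$ gives real polynomials of degree at most $2h-1$ with

$$
a(\lambda_\ell)=a_\ell,\qquad c(\lambda_\ell)=c_\ell,\qquad d_0(\lambda_\ell)=\alpha_\ell .
$$

If $p=1$, first absorb the scalar $a_\ell$ into $c_\ell$, so that $a(s)=1$. If $r=1<p$, arrange $c(s)=1$ in the same way. In all cases $n_h>\deg a+\deg c$ and $n_h\ge2h$.

Let $\Omega$ be the finite set of points at which the vector $a$ or the vector $c$ vanishes. It contains no $\lambda_\ell$ or $\bar\lambda_\ell$. Choose a real polynomial $\pi$ of degree $n_h$ that vanishes at every $\lambda_\ell$ and nowhere on $\Omega$. For all but finitely many real $t$, the polynomial $d=d_0+t\pi$ has degree $n_h$ and no root in $\Omega$. Fix such a $t$, and take the subsystem of Lemma 3.

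For the weights $W^{(\ell)}$, put $z_j=\zeta^{(\ell)}_ja_\ell$ and $y=L^{\intercal}z$. Equation (8) reads $d(\lambda_\ell)\zeta^{(\ell)}_j+c(\lambda_\ell)^{\intercal}y_j=0$. By (9), $(z_j,y_j)\in R(\lambda_\ell)$ for all $j$. Lemma 1 shows that $\lambda_\ell$ is an uncontrollable mode. The case $h=1$ gives necessity in Theorem 1. $\square$

**Remark 2.** The lower bound does not rely on redundant channels. Add $s^i\prod_\ell(s-\lambda_\ell)(s-\bar\lambda_\ell)$ to the $i$th entries of $a$ and $c$, and raise the degree of $d$ accordingly. The entries of each vector then have distinct degrees. The resulting subsystem, of higher order, has $B$ of full column rank and $C$ of full row rank.

### C. The matching upper bound

For $R\in\mathrm{Gr}$, let $U$ be its projection to $\mathbb C^p$, let $k=\dim U$, and let $K=\{y:(0,y)\in R\}$. Then $\dim K=r-k$. Writing $[y]$ for the class of $y$ in $\mathbb C^r/K$, we have

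$$
R=\{(z,y):z\in U,\ Dz+[y]=0\} \tag{10}
$$

for a unique linear map $D:U\to\mathbb C^r/K$ between $k$-dimensional spaces. With $\nu=\dim\ker D$, we call $(k,\nu)$ the *type* of $R$. If $k=0$, then $\mathcal B(R)$ is empty.

**Lemma 4.** *Let $\kappa\ge1$, and let $R$ have type $(k,\nu)$ with $k\ge1$. Then $\mathcal B(R)$ has codimension at least $k\kappa+1-\nu$ in $\mathbb W$.*

*Proof:* Orient the undirected edges arbitrarily. For an edge $e$ with tail $j$ and head $i$, put $b_e=\mathbf e_i-\mathbf e_j$. Put $g_e(z)=z_i-z_j$ if $e$ is undirected, and $g_e(z)=z_i$ if $e$ is directed. Then

$$
y=L^{\intercal}z=\sum_{e\in\mathcal E}b_e\otimes W_e^{\intercal}g_e(z). \tag{11}
$$

Consider a nonzero $z\in U^N$ that vanishes on $\mathcal I_u$, and let $S=\{i:z_i\ne0\}$. Call $e$ *active* if $g_e(z)\ne0$. The set $S$ and the set of active edges form the *pattern* of $z$. There are finitely many patterns, so we may fix one.

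The inactive edges inside $S$ are undirected. They partition $S$ into connected components $S_1,\dots,S_m$, called *clusters*, on each of which $z$ is constant.

*Counting the vectors $z$.* By (11), $\sum_jy_j=0$. Summing the equations

$$
Dz_j+[y_j]=0\qquad(j\in\mathcal V) \tag{12}
$$

gives $D\sum_jz_j=0$. The map from the $m$ cluster values to $\sum_jz_j$ is onto $U$, so this imposes $k-\nu$ independent linear conditions on $U^m$. Up to scaling, the vectors $z$ of this pattern for which (12) is solvable in $W$ therefore lie in a set of dimension at most

$$
k(m-1)+\nu-1. \tag{13}
$$

*Counting the conditions on $W$.* Fix $z$. On an active edge, $W_e^{\intercal}g_e(z)$ takes every value in $\mathbb C^r$ as $W_e$ varies, independently of the other edges. Thus (12) is an affine system in $W$ whose linear part has rank $k\rho$, where

$$
\rho=\dim\operatorname{span}\{b_e:e\text{ is active}\}.
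$$

We claim that $\rho\ge m+\kappa-1$. Keep only the active edges, ignore their directions, and contract each cluster to one vertex. Call the resulting graph $\Gamma$. Contraction does not increase the rank of the incidence vectors.

Every edge of $\mathcal G$ that enters a cluster from outside it is active. Indeed, a directed edge with head in $S$ is active, as is an undirected edge with exactly one end in $S$. An undirected edge between two clusters is active by the definition of clusters.

Now take a component of $\Gamma$ that contains $m'\ge1$ clusters, with union $S'$. By the previous paragraph, every vertex of $\partial S'$ belongs to this component. Such a vertex lies outside $S$, since otherwise its cluster would be part of $S'$. As $|\partial S'|\ge\kappa$, the component has at least $m'+\kappa$ vertices, so its incidence vectors have rank at least $m'+\kappa-1$. Summing over these components and using $\kappa\ge1$ proves the claim.

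By (F2) and (13), the assignments arising from this pattern have codimension at least

$$
k(m+\kappa-1)-\big(k(m-1)+\nu-1\big)=k\kappa+1-\nu. \qquad\square
$$

**Remark 3.** The proof needs only that $W_e\mapsto W_e^{\intercal}g$ be onto for $g\ne0$. This also holds for complex symmetric matrices: if $w^{\intercal}g=1$, then $yw^{\intercal}+wy^{\intercal}-(y^{\intercal}g)ww^{\intercal}$ maps $g$ to $y$. The lower bounds hold for all assignments, so Remark 1 follows.

**Proposition 2.** *If $\kappa\ge p+r-1$, then $\mathcal B=\bigcup_{R\in\mathrm{Gr}}\mathcal B(R)$ is constructible and has positive codimension in $\mathbb W$.*

*Proof:* A subspace $R$ is determined by $U$, $K$ and $D$ in (10). The $k\times k$ matrices of corank $\nu$ have dimension $k^2-\nu^2$. For $k\ge1$, the subspaces of type $(k,\nu)$ therefore form a constructible set of dimension

$$
k(p-k)+k(r-k)+k^2-\nu^2=k(p+r-k)-\nu^2\le k\kappa-\nu. \tag{14}
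$$

By Lemma 4 and (F2), the constructible set of pairs $(R,W)$ with $R$ of this type and $W\in\mathcal B(R)$ has dimension at most $\dim\mathbb W-1$. So does its projection to $\mathbb W$. There are finitely many types. $\square$

***Proof of sufficiency in Theorem 1:*** Almost all real assignments lie outside $\mathcal B$, and they are universal by Lemma 1. Fix one of them. To prove (4), define

$$
\Phi(R,z)^2=\sum_j\operatorname{dist}\big((z_j,y_j),R\big)^2+\sum_{i\in\mathcal I_u}\|z_i\|^2,\qquad y=L^{\intercal}z.
$$

The function $\Phi$ is continuous, and it is positive on the compact set $\mathrm{Gr}\times\{\|z\|=1\}$. Hence $\Phi(R,z)\ge\beta\|z\|$ for some $\beta>0$ that does not depend on any subsystem.

Put $\varrho_c=\varrho(A,B)$ and $\varrho_o=\varrho(A^{\intercal},C^{\intercal})$. Both are at most one, and we may assume that both are positive. Given $\lambda$ and $\xi$, let

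$$
z_j=B^{\intercal}\xi_j,\qquad \eta=(\lambda I-A_{\rm sys})^{\intercal}\xi,\qquad \varepsilon^2=\|\eta\|^2+\sum_{i\in\mathcal I_u}\|z_i\|^2 .
$$

Since $\eta_j=(\lambda I-A^{\intercal})\xi_j+C^{\intercal}y_j$, the pair $(\xi_j,y_j)$ lies within $\|\eta_j\|/\varrho_o$ of the kernel of $[\lambda I-A^{\intercal},\,C^{\intercal}]$. As $\|B\|\le1$, the pair $(z_j,y_j)$ lies within the same distance of $R(\lambda)$. Thus $\beta\|z\|\le\varepsilon/\varrho_o$. Using $\|C\|\le1$, we obtain

$$
\begin{aligned}
\varrho_c\|\xi\|&\le\big\|\big(I_N\otimes(\lambda I-A^{\intercal})\big)\xi\big\|+\|z\|\\
&\le\varepsilon+(1+\|L\|)\|z\|\le\frac{\beta+1+\|L\|}{\beta\varrho_o}\,\varepsilon .
\end{aligned}
$$

This is (4) with $\gamma=\beta/(\beta+1+\|L\|)$. $\square$

***Proof of Theorem 3:*** If $\kappa\le p-1$, Lemma 2 gives a solution with $c=a$. Repeat the proof of Theorem 2 with $h=1$, $c(s)=a(s)$ and $\deg d=3$. The resulting minimal subsystem is not served, and its transfer matrix $aa^{\intercal}/d$ is symmetric.

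Let $\kappa\ge p$. For a minimal reciprocal subsystem, (6) shows that the form $z^{\intercal}y'-z'^{\intercal}y$ vanishes on $R(\lambda)$ when $\lambda\notin\sigma(A)$. By continuity it vanishes for all $\lambda$.

Consider any $R\in\mathrm{Gr}$ on which this form vanishes. Then $K$ annihilates $U$, and by dimension it is the full annihilator. Thus $\mathbb C^p/K$ is the dual space of $U$, and $D$ is a symmetric bilinear form on $U$. Such subspaces of type $(k,\nu)$ form a set of dimension

$$
k(p-k)+\frac{k(k+1)}2-\frac{\nu(\nu+1)}2\le kp-\nu\le k\kappa-\nu .
$$

Use this bound in place of (14) in the proof of Proposition 2, and apply Lemma 1. $\square$

The following consequence of Lemma 4 is needed for Corollary 2 and in Section V.

**Proposition 3.** *Let a complex subsystem depend polynomially on $\theta\in\mathbb C^q$, $q\geq 0$, and be minimal for every $\theta$. If $\kappa\ge q+1$, the assignments that fail to serve it for some $\theta$ form a constructible set of positive codimension in $\mathbb W$.*

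*Proof:* Consider the algebraic set of triples $(\lambda,\theta,W)$ at which the PBH test for (2) fails. By Lemma 1, its fiber over $(\lambda,\theta)$ is $\mathcal B(R(\lambda))$ for the subsystem at $\theta$.

If $\lambda\notin\sigma(A(\theta))$, then $\nu=0$ by (6), so the fiber is empty or has codimension at least $\kappa+1\geq q+2$. These pairs $(\lambda,\theta)$ form a set of dimension $q+1$. The remaining pairs form a set of dimension $q$. Over them, since $\nu\le k$, the fiber is empty or has codimension at least $k(\kappa-1)+1\ge q+1$. Now apply (F2). $\square$

***Proof of Corollaries 1 and 2:*** Taking for $S$ all followers, or a single follower, gives the necessary conditions in Corollary 1. For sufficiency, note that in an undirected graph $\partial S$ either contains all leaders or is a vertex cut.

In Corollary 2, the first claim is Theorem 1. The lower bound follows from Theorem 2, since $h\le n/4$ implies $n_h\le n$.

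For the upper bound, let $h=n(p+r)+1$ and fix an order $n'\le n$. Consider the tuples consisting of a complex minimal subsystem of order $n'$ and $h$ complex assignments, none of which serves it. By Proposition 3 with $q=0$, these tuples form a set of dimension at most

$$
n'^2+n'(p+r)+h(\dim\mathbb W-1).
$$

Similarity transformations act freely on minimal subsystems, so each nonempty fiber of the projection to $\mathbb W^h$ has dimension at least $n'^2$. By (F2), the image has positive codimension. Almost every real $h$-tuple therefore works for all $n'\le n$. $\square$

## V. EXTENSION WITH DELAYED SUBSYSTEMS

In this section the weights may depend on the subsystem, as they do in [1]. Let the entries of $A,B,C$ lie in $\mathbb R[\theta_1,\dots,\theta_q]$, where the variables stand for independent delay operators. The weights remain real constants.

A pair is *controllable over the ring* if its controllability matrix has a polynomial right inverse [20]. By the Nullstellensatz, this holds exactly when the pair is controllable at every $\theta\in\mathbb C^q$. We call a subsystem *ring-minimal* if $(A,B)$ and $(A^{\intercal},C^{\intercal})$ are both controllable over the ring. Weaker notions of controllability for delay systems are not considered here.

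**Theorem 4.** *For $q\ge0$, the following are equivalent.*

1. *For every ring-minimal subsystem with $p$ inputs, $r$ outputs and $q$ delays, some assignment makes (2) controllable over the ring.*
2. *For every such subsystem, almost all assignments do.*
3. *$\kappa\ge\min\{q+1,\;p+r-1\}$.*

*If 3) fails, then 1) fails for a first-order subsystem that depends only on $p$, $r$ and $q$.*

*Proof:* Assume 3). If $\kappa\ge q+1$, Proposition 3 gives 2). If $\kappa\ge p+r-1$, Proposition 2 gives 2), because Lemma 1 holds for complex subsystems. Clearly 2) implies 1).

Suppose that 3) fails. Write $\min\{q,\,p+r-2\}=p'+r'$ with $0\le p'\le p-1$ and $0\le r'\le r-1$. Then $\kappa\le p'+r'$. Let $a(\theta)$ and $c(\theta)$ be the coefficient vectors in $t$ of

$$
\prod_{\ell=1}^{p'}(1+\theta_\ell^2+\theta_\ell t)\qquad\text{and}\qquad\prod_{\ell=p'+1}^{p'+r'}(1+\theta_\ell^2+\theta_\ell t),
$$

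padded with zeros to lengths $p$ and $r$. No factor is the zero polynomial for any $\theta$. Hence the subsystem $A=0$, $B=a(\theta)^{\intercal}$, $C=c(\theta)$ is ring-minimal.

Every nonzero polynomial $u+vt$ is a scalar multiple of one such factor: take $\theta_\ell=0$ if $v=0$, and otherwise solve $1+\theta_\ell^2=(u/v)\theta_\ell$. By factorization over $\mathbb C$, the vectors $a(\theta)$ and $c(\theta)$ therefore run independently through all directions in $\mathbb C^{p'+1}$ and $\mathbb C^{r'+1}$.

Given any assignment, apply Lemma 2 to the leading $(p'+1)\times(r'+1)$ blocks of its weights. After rescaling $\alpha$, we obtain (8) with $a=a(\theta)$ and $c=c(\theta)$ for some $\theta$. At this $\theta$, we have $\zeta^{\intercal}[\alpha I-A_{\rm sys},\,B_{\rm sys}]=0$. So (2) is not controllable over the ring. $\square$

For $q=0$, Theorem 4 gives the input-reachability condition of [1]. For scalar weights, that condition survives any number of delays. For $p=1$, $r=2$ and $q=1$, it does not. The subsystem constructed above is then

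$$
\dot x_i(t)=v_i(t),\qquad\text{with outputs}\quad x_i(t)+x_i(t-2\tau)\quad\text{and}\quad x_i(t-\tau).
$$

No network of two or more such subsystems with a single leader is controllable over the ring, whatever its graph and weights.

## VI. CONCLUSIONS

Input-reachability guarantees suitable vector or matrix weights for each minimal subsystem separately. We have shown that, in a network with at least one follower, the weights can be chosen independently of the subsystem exactly when the input connectivity is at least $p+r-1$. On input-reachable networks below this threshold, the number of assignments needed grows linearly with the subsystem order. The threshold is $p$ for reciprocal subsystems. For subsystem-dependent weights and controllability over a ring of $q$ delay operators, it is $\min\{q+1,\,p+r-1\}$.

## APPENDIX

***Proof of Proposition 1:*** 1) A minimal first-order subsystem has $B=a^{\intercal}$ and $C=c$ with nonzero real vectors $a,c$. Let $\theta\in\mathbb R^{pr}\setminus\{0\}$ list the entries of $ac^{\intercal}$.

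By the Hurwitz–Radon theorem [21], for $m=2^{pr}$ there is a real $m\times m$ matrix $Q(\theta)$, linear in $\theta$, with $Q(\theta)^{\intercal}Q(\theta)=\|\theta\|^2I$. Let $\Lambda=\mathbf{diag}\{1,\dots,m\}$ and

$$
M(\theta)=\begin{bmatrix}0&\Lambda Q(\theta)^{\intercal}\\ Q(\theta)\Lambda&0\end{bmatrix}.
$$

Its eigenvalues $\pm j\|\theta\|$, $j=1,\dots,m$, are distinct and nonzero. Its eigenvectors are $(\mathbf e_j,\,\pm Q(\theta)\mathbf e_j/\|\theta\|)$, and none is orthogonal to $(\mathbf 1,0)$.

Let $N=2m+1$. Choose $T\in\mathbb R^{N\times2m}$ with orthonormal columns spanning $\mathbf 1^{\perp}$, such that $T^{\intercal}\mathbf e_1$ is a nonzero multiple of $(\mathbf 1,0)$. The matrix $TM(\theta)T^{\intercal}$ is symmetric, has zero row sums and is linear in $\theta$. It is therefore the Laplacian of the complete graph with scalar weights $a^{\intercal}W_ec$, for fixed real matrices $W_e$.

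This Laplacian has simple eigenvalues, and every eigenvector has a nonzero first entry. Since $A$ is a scalar, $A_{\rm sys}=AI_N-TM(\theta)T^{\intercal}$. The PBH test shows that the network is controllable from vertex 1.

2\) Identify $\mathbb R^p$ and $\mathbb R^r$ with the complex polynomials of degree less than $p/2$ and $r/2$. The product of two such polynomials $a,c$ has $m=p+r-2$ real coordinates, which we write as $a^{\intercal}W_jc$ for $j=1,\dots,m$. A product of nonzero polynomials is nonzero, so for real $a$ and $c$,

$$
a^{\intercal}W_jc=0\ \text{ for all }j\quad\Longrightarrow\quad a=0\ \text{ or }\ c=0. \tag{15}
$$

Join a single follower, labeled $0$, to leaders $1,\dots,m$ by undirected edges with weights $W_j$. Suppose that a minimal subsystem of order at most two is not served. By Lemma 1, there are $\lambda$ and $z_0\ne0$ with $(z_0,y_0)\in R(\lambda)$ and $(0,W_j^{\intercal}z_0)\in R(\lambda)$ for all $j$.

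If $\operatorname{rank}B=1$, then $z_0$ is a multiple of a real vector. By (15), the vectors $W_j^{\intercal}z_0$ span $\mathbb C^r$. Hence $\dim R(\lambda)\ge r+1$, a contradiction.

If $\operatorname{rank}B=2$, then $B^{\intercal}$ is injective, and (5) gives $C^{\intercal}W_j^{\intercal}z_0=0$ for all $j$. Apply (15) to the real and imaginary parts of $z_0$ and a nonzero column of $C$. This gives $z_0=0$, again a contradiction. $\square$
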